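# ITERATED RANK REGRESSION WITH HAAR WAVELET ESTIMATED SCORES

Claude

*Autonomous unpublished manuscript*

Key Words: Adaptive estimation; Jaeckel's dispersion; Haar wavelets; Fixed points; Early stopping.

## ABSTRACT

We estimate rank scores from the residuals, refit the slope by globally minimizing Jaeckel's dispersion, and repeat on the same data. The scores form a Haar expansion on $K$ blocks, with $K/\log n\to\infty$ and $K^3/n\to c<\infty$. The covariates are i.i.d., bounded and independent of the errors. The error density $f$ has finite Fisher information $I$ and a finite moment of some positive order. Put $v=c\int f^3$. We prove that the iteration stops, and that from a $\sqrt n$-consistent start each step asymptotically multiplies the distance to the final value by $2v/(I+2v)$. All fixed points in a fixed neighbourhood of the true slope agree to first order and have efficiency $I/(I+v)$. They are therefore efficient exactly when $c=0$. For log-concave errors the iteration reaches them from every start. For bimodal errors it need not.

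## 1 Introduction

Let the data follow the linear model
$$y_i=\mu+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $\beta\in\mathbb R^p$ and the errors have distribution function $F$ and density $f$. Write $e_i(b)=y_i-x_i^Tb$, and let $R_i(b)$ be the rank of this residual. Given scores $a(1),\dots,a(n)$, the estimator of Jaeckel (1972) minimizes $\sum_i a(R_i(b))e_i(b)$. The best scores are generated by the unknown function
$$h(u)=-\frac{f'(F^{-1}(u))}{f(F^{-1}(u))}.$$
Beran (1974) and Naranjo and McKean (1997) estimate $h$ by Fourier series. Kwessi, Abebe and De Souza use wavelets and second differences. They take $f'/f$ to be monotone and make one correction to a $\sqrt n$-consistent initial estimator.

A corrected slope gives new residuals, and these give new scores. *Where does this lead if it is repeated?* Call $b$ **self-consistent** if it globally minimizes the dispersion whose scores are estimated from the residuals at $b$. Such points need not be unique. Scores fitted to a set of residuals favour the slope that produced them, and they are usually not monotone, so the dispersion is not convex.

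We answer the question for a Haar analogue of the second-difference score estimate, under assumptions (A1)–(A3) below. With $K$ blocks, $K^3/n\to c<\infty$, $I=\int_0^1h^2$, and
$$v=c\int f^3,\qquad \lambda=\frac{2v}{I+2v},\tag{1.2}$$
the results are as follows.

1. The iteration stops after finitely many steps. All self-consistent points in a fixed neighbourhood of $\beta$ lie within $o_p(n^{-1/2})$ of one random point $b^*$, whose efficiency is $I/(I+v)$ (Theorem 5.3).
2. A consistent start, with no rate, suffices to reach these points. For log-concave $f$ every start suffices, because asymptotically there are no other self-consistent points. This fails for general $f$ (Example 5.5).
3. From a $\sqrt n$-consistent start $b_0$, the $s$th iterate is $b^*+\lambda^s(b_0-b^*)+o_p(n^{-1/2})$ (Theorem 5.4).
4. If $c>0$ and the start is a usual asymptotically linear estimator, a suitable fixed number of steps gives a smaller asymptotic variance than running to the end.

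Efficient estimation under finite information is classical (Dionne, 1981; Bickel, 1982). Our subject is the iteration. The closest work is the following.

Feng, Kao, Xu and Samworth (2024) propose alternating score estimation with convex M-estimation. They analyse one cross-fitted step from a $\sqrt n$-consistent start. Tu, Wu, Zhang and Zhou (2026) allow a fixed non-monotone score that is bounded and piecewise Lipschitz. They prove asymptotic normality of some stationary point and suggest refitting with estimated scores. Reichardt (2017) iterates the kernel likelihood estimator of Yao and Zhao (2013), and obtains efficiency under the conditions that make that estimator efficient.

To our knowledge, none of these works describes all the fixed points or treats a regime like $c>0$, in which the estimated score is inconsistent in $L^2$.

Our iteration decreases a spacings estimate of entropy of the type introduced by Vasicek (1976). Minimizing residual entropy was proposed by Wolsztynski, Thierry and Pronzato (2005). The descent argument is an instance of majorization–minimization (Hunter and Lange, 2004), and $\lambda$ plays the part of the EM convergence rate of Dempster, Laird and Rubin (1977).

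Section 2 defines the iteration, and Section 3 studies the estimated score. Section 4 expands the dispersion, and Section 5 derives the results on the slope.

## 2 Preliminaries

The following conditions are assumed throughout.

**(A1)** The pairs $(x_i,\varepsilon_i)$ are i.i.d. The vector $x_i$ is bounded, is independent of $\varepsilon_i$, and has nonsingular covariance matrix $\Sigma$.

**(A2)** $f$ is absolutely continuous, $I=I(f)=\int f'^2/f<\infty$, and $E|\varepsilon_1|^\alpha<\infty$ for some $\alpha>0$.

**(A3)** The integers $K=K_n$ satisfy $K/\log n\to\infty$ and $K^3/n\to c\in[0,\infty)$.

All results also hold along subsequences of $n$, which matters if $K$ is restricted to powers of two. By equivariance, we take $\mu=0$, $\beta=0$, $Ex_1=0$ and $|x_1|\le B$ in the proofs. Put
$$m=n/K,\qquad \eta=n^{-1/12},\qquad M=\sqrt I .$$
Then $K/\sqrt n=o(\eta)$. The norm of $L^2(0,1)$ is $\|\cdot\|$. We also write $|t|_\Sigma^2=t^T\Sigma t$ and $\|w\|_K^2=K^{-1}\sum_k|w_k|^2$. Bounds are asserted for large $n$. An event is called *rare* if its probability is $O(n^{-r})$ for every $r$.

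Let $g$ be a density with distribution function $G$, score function $h_g$ and $I(g)\le I$. Its density-quantile function (Parzen, 1979) is
$$J_g(u)=g(G^{-1}(u))=-\int_0^uh_g .$$
It satisfies $g=J_g\circ G$, vanishes at $0$ and $1$, and is positive almost everywhere. By the Cauchy–Schwarz inequality,
$$|J_g(u)-J_g(u')|\le M|u-u'|^{1/2},\qquad J_g\le M.\tag{2.1}$$
Write $J=J_f$, so that $\int J^2=\int f^3$.

For fixed $b$, the residuals are i.i.d. with density $f_b(z)=Ef(z+x_1^Tb)$ and distribution function $F_b$. Convexity of information gives $I(f_b)\le I$. Write $J_b=J_{f_b}$. Since $f_b$ and $F_b$ depend continuously on $b$ in the supremum norm, so does $J_b$, by (2.1).

**The scores.** For $z\in\mathbb R^n$, let $F_z$ and $Q_z$ be the empirical distribution and quantile functions. Call $((k-1)/K,k/K]$ the $k$th *block*, and define
$$q_k=K\int_{(k-1)/K}^{k/K}Q_z,\qquad \Delta_k=q_{k+1}-q_k,\qquad \hat J_k=\frac1{K\Delta_k}\quad(1\le k<K),$$
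with $\hat J_0=\hat J_K=0$. Let $\Lambda_k(u)=(1-|Ku-k|)_+$. Summation by parts gives
$$\Delta_k=\sum_{i=1}^{n-1}\Lambda_k(i/n)(z_{(i+1)}-z_{(i)})=\int\Lambda_k(F_z(t))\,dt.\tag{2.2}$$
Set
$$\hat J=\sum_k\hat J_k\Lambda_k,\qquad \hat h=-\hat J',\qquad a(i)=n\int_{(i-1)/n}^{i/n}\hat h .$$
Thus $\hat h$ equals $\hat h_k=K(\hat J_{k-1}-\hat J_k)$ on block $k$.

The Haar coefficient of $h$ on a dyadic interval $[u,u+2^{-j}]$ is the second difference
$$2^{j/2}\{J(u)-2J(u+2^{-j-1})+J(u+2^{-j})\}.$$
For $K=2^{j_1+1}$, therefore, $\hat h$ is the Haar series through level $j_1$, with $\hat J$ substituted for $J$.

An argument or subscript $b$ means that a quantity is computed from $z=e(b)$. Almost surely there is no $b$ at which $p+2$ residuals coincide. Hence (2.2) gives $\Delta_k(b)>0$ for all $k$ and $b$ once $m\ge p+1$.

**The iteration.** The dispersion with scores estimated at $b$ is
$$D(b'\mid b)=\frac1n\sum_ia_b(R_i(b'))\,e_i(b').$$
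A *vertex* is a zero-dimensional intersection of hyperplanes $\{b:e_i(b)=e_j(b)\}$. We work on the event that the differences $x_i-x_j$ span $\mathbb R^p$, whose probability tends to one. If $b_s$ is self-consistent, put $b_{s+1}=b_s$. Otherwise let $b_{s+1}$ be any vertex that minimizes $D(\cdot\mid b_s)$ over $\mathbb R^p$.

Define
$$H=\frac1K\sum_{k=1}^{K-1}\log(K\Delta_k),\qquad 
\Gamma(b',b)=\frac1K\sum_{k=1}^{K-1}\left\{\frac{\Delta_k(b')}{\Delta_k(b)}-1-\log\frac{\Delta_k(b')}{\Delta_k(b)}\right\}\ge0 .$$

**Lemma 2.1.** *We have*
$$D(b'\mid b)=\frac1K\sum_{k=1}^{K-1}\frac{\Delta_k(b')}{\Delta_k(b)}=\int\hat J_b(F_{e(b')}(t))\,dt,\tag{2.3}$$
$$D(b'\mid b)-D(b\mid b)=H(b')-H(b)+\Gamma(b',b).\tag{2.4}$$
*The iteration is well defined, never increases $H$, and reaches a self-consistent point in finitely many steps.*

*Proof.* We have $D(b'\mid b)=\int\hat h_bQ_{e(b')}=\sum_k\hat J_k(b)\Delta_k(b')$. This and (2.2) give (2.3), and (2.4) follows.

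The function $D(\cdot\mid b)$ is nonnegative, and it is affine on each cell of the hyperplane arrangement. The cells contain no lines, so the minimum is attained at a vertex. By (2.4), each step that moves strictly decreases $H$. No vertex can therefore be visited twice. □

We record two derivatives. Suppose $z$ has no ties, and let $R_i$ be the rank of $z_i$. Put $A_i=a(R_i)$, and let $p_{ki}$ be $K$ times the length of the part of $((R_i-1)/n,R_i/n]$ that lies in block $k$. Then
$$\frac{\partial H}{\partial z_i}=\frac{A_i}{n},\qquad \frac{\partial q_k}{\partial z_i}=p_{ki},\qquad \sum_ip_{ki}=1,\qquad\sum_kp_{ki}=\frac1m .\tag{2.5}$$
At most a fraction $2/m$ of each block is covered by rank intervals that straddle a block boundary. Hence
$$(1-2/m)\|\hat h\|^2\le\frac1n\sum_iA_i^2\le\|\hat h\|^2,\qquad \max_iA_i^2\le K\|\hat h\|^2.\tag{2.6}$$

## 3 Estimation of Score Function

In this section $g$ is any density with $I(g)\le I$, and constants do not depend on $g$. Let $S_k=[(k-2)/K,(k+2)/K]\cap[0,1]$.

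**Lemma 3.1.** *Suppose that $z\in\mathbb R^n$ satisfies*
$$\sup_t|F_z(t)-G(t)|\le\eta/K.\tag{3.1}$$
*Put $W_k=K\int\Lambda_k(F_z)\,dG$ and $\tilde J_k=W_k\hat J_k$. Then $|W_k-1|\le4\eta$, and $\tilde J_k$ lies between the minimum and maximum of $J_g$ on $S_k$. Consequently*
$$\sup|\hat J-J_g|\le C(\eta+K^{-1/2}),\qquad \hat J(u)\le C\min(u,1-u)^{1/2}.\tag{3.2}$$

*Proof.* The functions $\Lambda_k(F_z)$ and $\Lambda_k(G)$ differ by at most $\eta$. Both vanish unless $|G-k/K|<(1+\eta)/K$. This gives the bound on $W_k$.

By (2.2), $\tilde J_k$ is the mean of $J_g(G(t))$ with weight $\Lambda_k(F_z(t))\,dt$, which proves the second claim. Now (2.1) gives (3.2) at the points $k/K$. The bounds extend by interpolation, the second one by concavity. □

Half-spaces form a VC class, hence a Donsker class (van der Vaart and Wellner, 1996), and $\sqrt n\,\eta/K\to\infty$. So the event
$$\mathcal U=\Big\{\sup_{b,t}|F_{e(b)}(t)-F_b(t)|\le\eta/K\Big\}$$
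has probability tending to one. On $\mathcal U$, Lemma 3.1 applies to all $b$ simultaneously.

We also need a crude bound. Let the $z_i$ be independent with densities at most $M$, and let $l\le m$. If $\min_k\Delta_k\le s$, then by (2.2) some $l+1$ points lie in an interval of length $2s$. This has probability at most $(4Mn^2s)^l$. Since $\sup|\hat h|\le1/\min_k\Delta_k$,
$$\big(E\sup|\hat h|^r\big)^{1/r}\le C_rn^2\quad\text{for every }r.\tag{3.3}$$
Rare events can therefore be ignored in moment bounds involving $\hat h$.

**Theorem 3.2.** *Let $z$ be an i.i.d. sample from $g$, and put $U_i=G(z_i)$.*

*(a) Outside a rare event, (3.1) holds and $\|\hat h\|\le C$. Every moment of $\|\hat h\|$ is bounded.*

*(b) Outside the same event, for each $\phi\in C^1[0,1]$,*
$$\frac1n\sum_iA_i\phi(U_i)=\int_0^1J_g\phi'+o(1),$$
*with a nonrandom error bound that is uniform in $g$.*

*(c) If $g=f$, then in probability*
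$$\|\hat h\|^2\to I+v,\qquad \frac1n\sum_iA_i\phi(U_i)\to\int_0^1h\phi\quad\text{for every }\phi\in L^2(0,1).$$

*Proof.* (a) By the Dvoretzky–Kiefer–Wolfowitz inequality, failure of (3.1) is rare.

Represent the spacings of the $U_i$ as $\tau_i/(n\bar\tau)$, where $\tau_0,\dots,\tau_n$ are independent standard exponentials and $\bar\tau=n^{-1}\sum_i\tau_i$. Put
$$\zeta_k=m^{-1}\sum_i\Lambda_k(i/n)(\tau_i-1)\quad(1\le k<K),\qquad\zeta_0=\zeta_K=0 .$$
These variables are 1-dependent and have $L^r$ norms $O(m^{-1/2})$. Uniformly over nonzero terms,
$$mE\zeta_k^2\to\tfrac23,\qquad mE\zeta_k\zeta_{k-1}\to\tfrac16 .$$
Moreover $W_k\bar\tau=1+\zeta_k+O(1/m)$.

Apply Rosenthal's inequality separately to even and odd $k$. It shows that $K\sum_k\zeta_k^2$ differs from its bounded mean by $O(K^{5/2}/n)=O(n^{-1/6})$ in every $L^r$. So outside a rare event we have (3.1), $K\sum_k\zeta_k^2\le C$ and $|\bar\tau-1|\le\eta/K$. Then $W_k-1=\zeta_k+O(\eta/K)$, and Lemma 3.1 gives
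$$\hat J_k=\tilde J_k-J_g(k/K)\zeta_k+\rho_k,\qquad|\rho_k|\le C(\eta+K^{-1/2})|\zeta_k|+C\eta/K .$$
In particular $K\sum_k\rho_k^2=o(1)$.

Let $\tilde h$ be the step function formed from the $\tilde J_k$ in the way $\hat h$ is formed from the $\hat J_k$, with $\tilde J_0=\tilde J_K=0$. Let $\xi$ be formed likewise from $-J_g(k/K)\zeta_k$. We have shown that
$$\|\hat h-\tilde h-\xi\|=o(1),\qquad \|\xi\|\le C.\tag{3.4}$$
Also $|\tilde J_k-\tilde J_{k-1}|\le\int_{S_k\cup S_{k-1}}|h_g|$, so $\|\tilde h\|\le5\|h_g\|$. This and (3.3) prove (a).

(b) The left side equals $\int\hat h(u)\phi(U_{(\lceil nu\rceil)})\,du$. By (3.1) and (a), this is $\int\hat h\phi+o(1)=\int\hat J\phi'+o(1)$. Now use (3.2).

(c) The second limit follows from (b) by approximating $\phi$ in $L^2$ and using (2.6).

For the first limit, we begin by showing that $\tilde h\to h$ in $L^2$. Put $\bar J_k=K\int\Lambda_kJ$ for $1\le k<K$, and $\bar J_0=\bar J_K=0$. The step function formed from the $\bar J_k$ depends linearly on $h$, with operator norm at most 5. It converges to $h$ when $J\in C_c^\infty(0,1)$, and hence in general by density.

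Fix $\gamma>0$. If $J\ge\gamma$ on $S_k$, then $\tilde J_k$ is the mean of $J$ under the density proportional to $\Lambda_k(F_z(F^{-1}(u)))/J(u)$. This density is within $C(\eta+K^{-1/2}/\gamma)$ of $K\Lambda_k$ in $L^1$. Hence
$$|\tilde J_k-\bar J_k|\le o(1)\int_{S_k}|h| .$$
For the remaining $k$, we have $|\tilde J_k-\bar J_k|\le\int_{S_k}|h|$ and $S_k\subset\{J<2\gamma\}$. Therefore
$$K\sum_k(\tilde J_k-\bar J_k)^2\le o(1)+16\int_{\{J<2\gamma\}}h^2 .$$
The last integral tends to zero with $\gamma$, because $J>0$ almost everywhere. Thus $\tilde h\to h$.

Finally, the covariances of the $\zeta_k$ give
$$E\|\xi\|^2=\frac{K^2}m\Big(\tfrac23+\tfrac23-\tfrac13\Big)\int J^2+o(1)\to v .$$
By 1-dependence, $\operatorname{Var}\|\xi\|^2=O(K^5/n^2)$ and $E(\int\xi h)^2=O(K/m)$. The first limit now follows from (3.4). □

## 4 Expansion of the Dispersion

Let $\nu_b(z)=E[x_1\mid e_1(b)=z]$. Given the residual vector $e(b)$, the $x_i$ are independent with means $\nu_b(e_i(b))$. This lets us bound the gradient of $H$ at each fixed $b$.

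**Lemma 4.1.** *As $b\to0$,*
$$E\big|\nu_b(e_1(b))+h(F_b(e_1(b)))\,\Sigma b\big|^2=o(|b|^2).$$
*In particular, $E|\nu_b(e_1(b))|^2\le C|b|^2$.*

*Proof.* The function $\chi=\sqrt f$ has derivative $\chi'=-h(F)\chi/2\in L^2(\mathbb R)$. Put $\chi_x=\chi(\cdot+x^Tb)$ and $\bar\chi=E\chi_x$, where expectations are over $x=x_1$. Uniformly in $|x|\le B$,
$$\chi_x-\bar\chi=x^Tb\,\chi'+o(|b|)\quad\text{in }L^2(\mathbb R).$$
Let $\rho_x=(\chi_x+\bar\chi)/\sqrt{f_b}$, taken to be zero where $f_b=0$. Then $E\rho_x^2\le4$, and $\rho_x\to2$ wherever $f>0$. The Cauchy–Schwarz inequality and dominated convergence give, in $L^2(\mathbb R)$,
$$\nu_b\sqrt{f_b}=E[x(\chi_x-\bar\chi)\rho_x]=\chi'E[xx^T\rho_x]b+o(|b|)=2\chi'\,\Sigma b+o(|b|).$$
It remains to note that $\phi(F_b)\sqrt{f_b}\to\phi(F)\sqrt f$ in $L^2(\mathbb R)$ for every $\phi\in L^2(0,1)$. This is clear for continuous $\phi$, and it extends because both maps are isometries. □

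Put
$$\tilde H(b)=H(b)-\tfrac I2|b|_\Sigma^2,\qquad \bar\nu(b)=\frac1n\sum_i\nu_b(e_i(b))A_i(b),\qquad r=12p.$$

**Lemma 4.2.** *There is a constant $C_1$ with the following property. For each $\gamma>0$ there are $\delta_0>0$ and random variables $\Xi_\varrho$, $0<\varrho\le\delta_0$, with $E\Xi_\varrho^r\le C_\gamma$, such that*
$$|\tilde H(b)-\tilde H(b')|\le C_1\varrho\{\gamma\theta\varrho+\theta^{11/12}n^{-1/2}\Xi_\varrho\},\tag{4.1}$$
$$\|q(b)-q(b')\|_K\le C_1\varrho\{\theta\varrho+\theta^{11/12}m^{-1/2}\Xi_\varrho\},\tag{4.2}$$
*whenever $|b|,|b'|\le\varrho$ and $|b-b'|\le\theta\varrho$. Moreover, $\sqrt n\,\bar\nu(t/\sqrt n)\to-I\Sigma t$ in mean square, uniformly for bounded $t$.*

*Proof.* By (2.5),
$$\nabla H(b)=-\bar\nu(b)-\frac1n\sum_i\{x_i-\nu_b(e_i)\}A_i .$$
Condition on $e(b)$ and use Hoeffding's inequality and Theorem 3.2(a). The last term is then $O(n^{-1/2})$ in $L^r$.

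Choose $\phi\in C^1[0,1]$ with $\|\phi-h\|\le\gamma$, and put $w_i=\nu_b(e_i)+\phi(F_b(e_i))\Sigma b$. For small $b$, these vectors are i.i.d. and bounded, and Lemma 4.1 gives $E|w_i|^2\le C\gamma^2|b|^2$. Also $\int J_b\phi'\to\int h\phi$ as $b\to0$. So Theorem 3.2(a,b) shows that, for small $b$ and outside a rare event,
$$|\bar\nu(b)+I\Sigma b|\le C\gamma|b|+C\Big(\frac1n\sum_i|w_i|^2\Big)^{1/2}.$$
Here $C$ does not depend on $\gamma$. Taking second moments proves the last assertion of the lemma.

By Bernstein's inequality, $n^{-1}\sum_i|w_i|^2$ is at most $2E|w_1|^2$ plus a term that is $O(1/n)$ in every $L^r$. The same holds for $n^{-1}\sum_i|\nu_b(e_i)|^2$.

Next, $\nabla q_k=-\sum_ip_{ki}x_i$. By (2.5) and Jensen's inequality, its conditional mean satisfies
$$\frac1K\sum_k\Big|\sum_ip_{ki}\nu_b(e_i)\Big|^2\le\frac1n\sum_i|\nu_b(e_i)|^2.\tag{4.3}$$
Its conditionally centred part is $O(m^{-1/2})$ in $L^r$, since $\sum_ip_{ki}^2\le1/m$.

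Altogether, for some $\delta_0>0$ and all $|b|\le2\delta_0$,
$$|\nabla\tilde H(b)|\le C\gamma|b|+n^{-1/2}\Xi(b),\qquad\|\nabla q(b)\|_K\le C|b|+m^{-1/2}\Xi(b),$$
where $E\,\Xi(b)^r\le C_\gamma$. Define $\Xi_\varrho^r$ to be the average of $\Xi(b)^r$ over $|b|\le2\varrho$.

Morrey's inequality (Evans, 2010, Section 5.6) states that, for $r>p$, the oscillation of a Lipschitz function on a ball is at most a constant times the radius times the $L^r$ average of its gradient. Apply it to $\tilde H$ and to $\|q(\cdot)-q(b)\|_K$ on the ball with diameter $[b,b']$. The $L^r$ average of $\Xi$ on that ball is at most $(4\varrho/|b-b'|)^{1/12}\,\Xi_\varrho$. This gives (4.1) and (4.2). □

The next lemma says that a perturbation of size $n^{-1/2}$ hardly changes the score of an observation, even when that score is a poor estimate. Let $\Psi$ denote either of the maps
$$z\mapsto\sqrt n\,H(z),\qquad z\mapsto\sqrt{m/K}\,(q_1(z),\dots,q_K(z)).$$
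In both cases $nE|\partial_1\Psi(\varepsilon)|^2=O(1)$. Let $e^\omega(b)$ be $e(b)$ with its first coordinate replaced by $\varepsilon_1-\omega x_1^Tb$.

**Lemma 4.3.** *For each $L$, uniformly in $|b|\le L/\sqrt n$ and $0\le\omega\le1$,*
$$nE|\partial_1\Psi(e^\omega(b))-\partial_1\Psi(\varepsilon)|^2\to0 .$$

*Proof.* By (3.3) we may assume that $\varepsilon$ satisfies (3.1). Each coordinate moves by at most $BL/\sqrt n$. The rank of the first coordinate therefore changes by at most
$$n(4MBL/\sqrt n+2\eta/K)\le3\eta m .$$
Let $\mathcal C$ be the event that $R_1(\varepsilon)$ is within $3\eta m+1$ of a multiple of $m$. Outside $\mathcal C$, the old and new rank intervals lie in the same block. Given the unordered sample, $R_1(\varepsilon)$ is uniform, so $P(\mathcal C)=O(\eta)$. For the second map $n|\partial_1\Psi|^2\le1$, and the claim follows.

For the first map, each $\Delta_k$ changes by $O(n^{-1/2})=o(1/K)$, so the $\hat J_k$ stay bounded. Changing the first coordinate alone moves each $q_l$ by at most $B|b|/m$. Hence $\hat h_k$ changes by at most
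$$d_k=CK^2\sum_{|l-k|\le1}\{|q_l(b)-q_l(0)|+B|b|/m\}.$$
The $d_k$ are symmetric functions of the observations. By (4.2), $E\|d\|_K^2=O(K^4/(nm))=o(1)$.

If $R_1(\varepsilon)/n$ lies in block $k$, then
$$|A_1(e^\omega(b))-A_1(\varepsilon)|\le\sum_{|l-k|\le1}\{d_l+2\cdot1_{\mathcal C}|\hat h_l(\varepsilon)|\}.$$
Given the unordered sample, the second moment of the right side is at most $C\|d\|_K^2+C\eta\|\hat h(\varepsilon)\|^2$. Its expectation tends to zero. □

Define
$$t^*=(I\Sigma)^{-1}n^{-1/2}\sum_ix_iA_i(\varepsilon),\qquad b^*=\beta+t^*/\sqrt n .$$
By (2.6) and Theorem 3.2, $t^*=O_p(1)$.

**Theorem 4.4.** *Uniformly for $t,t'$ in bounded sets,*
$$n\{H(t/\sqrt n)-H(0)\}=\tfrac I2\{|t-t^*|_\Sigma^2-|t^*|_\Sigma^2\}+o_p(1),\tag{4.4}$$
$$n\,\Gamma(t'/\sqrt n,\,t/\sqrt n)=v\,|t'-t|_\Sigma^2+o_p(1).\tag{4.5}$$

*Proof.* Fix $t$, put $b=t/\sqrt n$, and let $Z=\sqrt n\{\Psi(e(b))-\Psi(\varepsilon)\}$. Integration along the segment from $0$ to $b$ gives
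$$Z=Z_0-\int_0^1N(\theta)\,d\theta ,$$
where
$$N(\theta)=\sum_it^T\{x_i-\nu_{\theta b}(e_i(\theta b))\}\,\partial_i\Psi(e(\theta b))$$
and $Z_0$ collects the conditional means. For the first map, $Z_0\to\frac I2|t|_\Sigma^2$ in mean square, by Lemma 4.2. For the second map, $E|Z_0|^2=O(m/n)\to0$, by (4.3).

Put $Y=\int_0^1N(\theta)\,d\theta$ and $V=E|N(0)|^2=|t|_\Sigma^2\,nE|\partial_1\Psi(\varepsilon)|^2$. We claim that
$$E|Y-N(0)|^2\to0.\tag{4.6}$$
Conditioning on $e(\theta b)$ and using Lemma 4.3,
$$E|N(\theta)|^2\le nE\big[(t^Tx_1)^2|\partial_1\Psi(e(\theta b))|^2\big]=V+o(1),$$
uniformly in $\theta$. Hence $E|Y|^2\le V+o(1)$.

Let $Z^{(1)}$ be $Z$ with $x_1$ replaced by $0$. The pair $(Z^{(1)},\varepsilon)$ is independent of the centred vector $x_1$, and
$$Z-Z^{(1)}=-t^Tx_1\int_0^1\partial_1\Psi(e^\omega(b))\,d\omega .$$
Symmetry and Lemma 4.3 now give
$$E\langle Z,N(0)\rangle=nE\big[t^Tx_1\langle Z-Z^{(1)},\partial_1\Psi(\varepsilon)\rangle\big]=-V+o(1).$$
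Since $EN(0)=0$ and $Z_0$ converges to a constant, it follows that $E\langle Y,N(0)\rangle=V+o(1)$. Expanding the square proves (4.6).

For the first map, (4.6) gives (4.4) at fixed $t$. For the second it gives
$$\big\|\sqrt{nm}\{q(t/\sqrt n)-q(0)\}+(t^TX_k)_k\big\|_K=o_p(1),\qquad X_k=\sqrt m\sum_ip_{ki}(\varepsilon)x_i.\tag{4.7}$$
Both statements hold uniformly on bounded sets. Indeed, (4.1) and (4.2) with $\varrho=L/\sqrt n$ give stochastic equicontinuity.

Now let $b=t/\sqrt n$ and $b'=t'/\sqrt n$. On $\mathcal U$, uniformly in $k$,
$$\Delta_k(b')/\Delta_k(b)=1+O(K/\sqrt n),\qquad\hat J_k(b)=J(k/K)+o(1).$$
Since $y-1-\log y\sim(y-1)^2/2$ as $y\to1$, (4.7) yields
$$n\Gamma(b',b)=\frac{K^3}{2n}\cdot\frac1K\sum_kJ(k/K)^2\{(t'-t)^T(X_{k+1}-X_k)\}^2+o_p(1).$$
Given $\varepsilon$, the $X_k$ are centred and 1-dependent, with bounded fourth moments. The covariance matrix of $X_{k+1}-X_k$ is $2\Sigma+O(1/m)$. Chebyshev's inequality gives (4.5). □

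## 5 Estimation of Slope Parameter

Two lemmas confine the iteration to the range covered by Theorem 4.4.

**Lemma 5.1.** *There are $\delta_0,\kappa>0$ such that the following holds with probability at least $1-CL^{-3}-o(1)$, for each sufficiently large $L$. Every $b$ with $L/\sqrt n\le|b|\le\delta_0$ satisfies $H(b)-H(0)\ge\kappa|b|^2$ and is not self-consistent.*

*Proof.* Let $\kappa=I\lambda_{\min}(\Sigma)/32$, and apply Lemma 4.2 with $C_1\gamma=2\kappa$. Consider the radii $\varrho=2^{-l}\delta_0$, $l\ge0$, for which $T=\sqrt n\,\varrho\ge L$. By Markov's inequality, outside an event of probability $CL^{-3}$ we have $\Xi_\varrho\le T^{1/4}$ for all these radii.

Let $\varrho/2<|b|\le\varrho$ and $b'=(1-\theta)b$, where $0<\theta\le1$. Then $\frac I2(|b|_\Sigma^2-|b'|_\Sigma^2)\ge4\kappa\theta\varrho^2$, and (4.1) gives
$$H(b)-H(b')\ge\theta\varrho^2\{2\kappa-C_1\theta^{-1/12}T^{-3/4}\}.\tag{5.1}$$
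The choice $\theta=1$ proves the first assertion.

For the second, take $\theta=T^{-3}$. The right side of (5.1) is then at least $\kappa\theta\varrho^2$ for large $L$. The inequality $y-1-\log y\le(y-1)^2/y$, together with (3.2) and (4.2), shows that on $\mathcal U$
$$\Gamma(b',b)\le CK^2\|q(b')-q(b)\|_K^2\le C\theta\varrho^2\Big\{K^2\varrho^2\theta+\frac{K^3}n\theta^{5/6}T^{1/2}\Big\}\le\frac{C\theta\varrho^2}{T}.$$
For large $L$, (2.4) therefore gives $D(b'\mid b)<D(b\mid b)$. □

**Lemma 5.2.** *For each $\delta>0$ there is $\kappa_\delta>0$ such that, with probability tending to one,*
$$\inf_{|b|\ge\delta}H(b)\ge H(0)+\kappa_\delta .$$

*Proof.* Let $\mathcal H(g)=-\int g\log g=-\int_0^1\log J_g$. The entropy $\mathcal H(f)$ is finite, because $f$ is bounded and has a moment of order $\alpha$. Put
$$\Pi(b)=\int f^2-\int f_b^2=\tfrac12E\int\{f(z+(x_1-x_2)^Tb)-f(z)\}^2dz .$$
The $L^2$ distance between $f$ and its translate is bounded away from zero when the shift is bounded away from zero. By (A1), there is $c_0>0$ such that $P(|(x_1-x_2)^Tb|\ge c_0|b|)\ge c_0$ for all $b$. Hence $\inf_{|b|\ge\delta}\Pi(b)>0$.

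*Lower bound.* Fix $0<\gamma<1$. By (2.1) and (3.2), on $\mathcal U$ and uniformly in $b$,
$$H(b)\ge-\int_0^1\log(J_b+\gamma)-o(1)=-\int f_b\log(f_b+\gamma)-o(1).\tag{5.2}$$
The function $-y\log(y+\gamma)$ has second derivative at most $-1/(M+1)$ on $[0,M]$. Jensen's inequality therefore gives
$$-\int f_b\log(f_b+\gamma)\ge-\int f\log(f+\gamma)+\frac{\Pi(b)}{2M+2}.$$
The first term on the right tends to $\mathcal H(f)$ as $\gamma\downarrow0$. It remains to prove
$$H(0)\le\mathcal H(f)+o_p(1).\tag{5.3}$$

*Upper bound.* Put $\sigma_n=n^{-1}\sum_i|\varepsilon_i|^\alpha=O_p(1)$. Since $\Delta_k\le2(n\sigma_n)^{1/\alpha}$, the terms $k=1$ and $k=K-1$ contribute at most $O_p(\log n/K)=o_p(1)$ to $H(0)$.

Let $u_k=\min(k,K-k)/K$. For $2\le k\le K-2$, $\Lambda_k(u)>0$ implies $u_k\le2\min(u,1-u)$. By (2.2) and Markov's inequality,
$$\sum_{k=2}^{K-2}u_k^{2/\alpha}\Delta_k\le2^{2/\alpha}\int\min(1,\sigma_n^{2/\alpha}z^{-2})\,dz=O_p(1).$$
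Since
$$\log^+(K\Delta_k)\le(K\Delta_ku_k^{2/\alpha})^{1/2}+(2/\alpha)\log(1/u_k),$$
we obtain $K^{-1}\sum_{k=2}^{K-2}\{\log^+(K\Delta_k)\}^2=O_p(1)$. Separating the terms with $\hat J_k<\gamma$ and using (3.2) now gives
$$H(0)\le-\int_0^1\log\max(J,\gamma)+o_p(1)+\frac{O_p(1)}{\log(1/\gamma)},$$
where the $O_p(1)$ term does not depend on $\gamma$. This proves (5.3). □

We shall use one central limit theorem. Let $\phi\in L^2(0,1)$ and $w\in\mathbb R$. Given $\varepsilon$, Lindeberg's theorem applies by (2.6) and Theorem 3.2(c), and it gives
$$n^{-1/2}\sum_ix_i\{\phi(F(\varepsilon_i))+wA_i(\varepsilon)\}\Rightarrow N\Big(0,\ \Big\{\|\phi\|^2+2w\!\int h\phi+w^2(I+v)\Big\}\Sigma\Big).\tag{5.4}$$

**Theorem 5.3.** *Assume (A1)–(A3). There are constants $\delta_0,\delta_1>0$ such that the set $\mathcal S$ of self-consistent points within $\delta_0$ of $\beta$ has the following properties.*

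*(a) $\sup_{b\in\mathcal S}\sqrt n\,|b-b^*|\to0$ in probability, and*
$$\sqrt n(b^*-\beta)\Rightarrow N\Big(0,\ \frac{I+v}{I^2}\,\Sigma^{-1}\Big).$$
*If $c=0$, then $b^*$ has the efficient influence function $(I\Sigma)^{-1}(x-Ex)h(F(\varepsilon))$.*

*(b) With probability tending to one, every run of the iteration that starts within $\delta_1$ of $\beta$ ends in $\mathcal S$.*

*(c) If $f$ is log-concave, then with probability tending to one $\mathcal S$ contains every self-consistent point in $\mathbb R^p$. Every run then ends in $\mathcal S$, whatever its start.*

*Proof.* (a) By (2.4) and Theorem 4.4, uniformly on bounded sets,
$$nD(t'/\sqrt n\mid t/\sqrt n)=\tfrac I2|t'-t^*|_\Sigma^2+v|t'-t|_\Sigma^2+C_n(t)+o_p(1),$$
where $C_n(t)$ does not involve $t'$. The quadratic is strongly convex in $t'$ and is minimized at $t^*+\lambda(t-t^*)$. Consequently, uniformly over bounded pairs $(t,t')$ such that $t'/\sqrt n$ minimizes $D(\cdot\mid t/\sqrt n)$,
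$$t'-t^*=\lambda(t-t^*)+o_p(1).\tag{5.5}$$

Take $\delta_0$ from Lemma 5.1, so that $\sup_{b\in\mathcal S}\sqrt n|b|=O_p(1)$. A self-consistent point satisfies (5.5) with $t'=t$. Since $\lambda<1$, the first assertion follows.

The limit law is (5.4) with $\phi=0$ and $w=1/I$. If $v=0$, then (5.4) with $\phi=-h$ and $w=1$ has a degenerate limit. This identifies the influence function.

(b) By (4.1), $\sup_{|b|\le\delta_1}H(b)-H(0)\le C\delta_1^2+o_p(1)$. Choose $\delta_1\le\delta_0$ with $C\delta_1^2<\kappa_{\delta_0}$. The iteration never increases $H$, so Lemma 5.2 keeps every iterate within $\delta_0$ of $0$. Now apply Lemma 2.1.

(c) Here $J$ is concave, so
$$J_b(F_b(z))=EJ(F(z+x_1^Tb))\le J(F_b(z)).$$
Thus $J_b\le J$, which is the dispersive ordering of Lewis and Thompson (1981). Since $f\le M$ and $\int_0^1(J-J_b)=\Pi(b)$,
$$\int J_b(F(z))\,dz=1-\int(J-J_b)(F(z))\,dz\le1-\Pi(b)/M .$$

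By (2.3), $D(0\mid b)=\int\hat J_b(F_\varepsilon(z))\,dz$. On $\mathcal U$, the integrand equals $J_b(F(z))+o(1)$, uniformly in $b$ and $z$. By (3.2) and Markov's inequality, it is also at most
$$C\Big(n^{-1}\sum_i\varepsilon_i^4\Big)^{1/2}z^{-2},$$
and log-concave densities have finite fourth moments. Hence, uniformly in $b$,
$$D(0\mid b)\le1-\Pi(b)/M+o_p(1).$$
But $D(b\mid b)=1-1/K$, and $\Pi$ is bounded away from zero on $|b|\ge\delta_0$. With probability tending to one, no such $b$ is self-consistent. □

The next theorem describes the path to the final value.

**Theorem 5.4.** *Assume (A1)–(A3), and let $b_0-\beta=O_p(n^{-1/2})$. For each fixed $s\ge1$,*
$$b_s=b^*+\lambda^s(b_0-b^*)+o_p(n^{-1/2}).\tag{5.6}$$
*Suppose also that*
$$\sqrt n(b_0-\beta)=\Sigma^{-1}n^{-1/2}\sum_i(x_i-Ex_1)\phi(F(\varepsilon_i))+o_p(1),$$
*where $\int h\phi=1$ and $V_0=\|\phi\|^2<\infty$. Then $\sqrt n(b_s-\beta)\Rightarrow N(0,V_s\Sigma^{-1})$, with*
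$$V_s=\frac1I+\lambda^{2s}\Big(V_0-\frac1I\Big)+(1-\lambda^s)^2\,\frac v{I^2}.\tag{5.7}$$

*Proof.* By Lemma 2.1 and (4.4),
$$H(b_s)\le H(b_0)\le H(0)+O_p(1/n).$$
Lemmas 5.2 and 5.1 then give $b_s=O_p(n^{-1/2})$. So (5.5) applies to each step, which proves (5.6). For (5.7), apply (5.4) with $\lambda^s\phi$ in place of $\phi$ and $w=(1-\lambda^s)/I$. □

The representation assumed for $b_0$ is the usual one for rank estimators with fixed scores. It also holds for least squares when the errors have finite variance.

Log-concavity cannot simply be dropped from Theorem 5.3(c).

**Example 5.5.** Let $p=1$ and $\beta=0$, and let $x_1$ be Bernoulli$(1/2)$. Put $\sigma=1/20$. Let $g$ be a symmetric unimodal density on $[-\sigma,\sigma]$ with finite information, and let $f=\frac12\{g+g(\cdot-1)\}$. We claim that the iteration started at $b_0=1$ stays near $\{-1,1\}$ with probability tending to one.

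The density $f_b$ is the equal mixture of translates of $g$ centred at $0$, $1$, $-b$ and $1-b$. For $|b|\ge2\sigma$, at most one pair of these overlaps, and
$$\mathcal H(f_b)=\mathcal H(f_1)+\tfrac12\Big[\mathcal H\Big(\tfrac12\{g+g(\cdot-1+|b|)\}\Big)-\mathcal H(g)\Big].$$
By strict concavity of entropy, the bracket is bounded away from zero outside any neighbourhood of $\{-1,1\}$.

The supports of the $f_b$ have measure at most $8\sigma$. So (5.2) gives $H(b)\ge\mathcal H(f_b)-o_p(1)$ uniformly in $b$. The proof of (5.3) gives $H(1)\le\mathcal H(f_1)+o_p(1)$. Every iterate therefore either satisfies $|b_s|<2\sigma$ or lies within $o_p(1)$ of $\{-1,1\}$, uniformly in $s$.

No step leads from the second case to the first. If $b$ is within $o_p(1)$ of $\pm1$, then $J_b(1/2)\to g(0)/2\ge5$. If $|b'|<2\sigma$, then $F_{b'}=1/2$ on $(3\sigma,1-3\sigma)$. By (2.3) and (3.2),
$$D(b'\mid b)\ge0.7\cdot5-o_p(1),$$
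while $D(b\mid b)<1$. This proves the claim.

## 6 Discussion

**Choice of resolution.** Within (A3), the final value in Theorem 5.3 is efficient if and only if $K=o(n^{1/3})$. In that case $\lambda=0$, and one step from any $\sqrt n$-consistent start is already efficient.

For $c>0$, Wirtinger's inequality $\int J^2\le\pi^{-2}\int J'^2$ gives bounds that do not depend on $f$:
$$\frac I{I+v}\ge\frac{\pi^2}{\pi^2+c},\qquad\lambda\le\frac{2c}{\pi^2+2c}.$$
Equality holds when $J$ is proportional to $\sin\pi u$, that is, for hyperbolic secant errors. The choice $K\sim n^{1/3}$ thus retains at least 90.8% efficiency for every density satisfying (A2). With $K\sim2n^{1/3}$ and normal errors, the efficiency is about 58%.

**Early stopping.** In (5.7), each step removes part of the excess variance of the start and adds noise from the estimated scores. Let $V_\infty=(I+v)/I^2$ and suppose $c>0$. Then $V_s<V_\infty$ exactly when
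$$\lambda^s<\frac{2(V_\infty-1/I)}{V_0+V_\infty-2/I},$$
which holds for all large $s$. Running to the end is therefore never the best choice for such a start.

A single step also has a safeguard that the full iteration lacks. For every $c$,
$$V_1\le V_0+\frac v{(I+2v)^2}\le V_0+\frac1{8I},$$
whereas $V_\infty\to\infty$ as $c\to\infty$.

**Standard errors.** On $\mathcal U$ we have $\|\hat h_b-\hat h_0\|\le CK^2\|q(b)-q(0)\|_K$. By (4.2) and Theorem 3.2, it follows that $\|\hat h_b\|^2\to I+v$ at any $\sqrt n$-consistent $b$.

If this squared norm is used as an estimate of $I$, the Wald statistic at the final value converges under the null hypothesis to $(1+v/I)^2$ times a chi-squared variable. For $c>0$ the test then rejects too often. The estimators
$$\hat v=\frac{K^3}n\int_0^1\hat J_b^2,\qquad \hat I=\|\hat h_b\|^2-\hat v$$
are consistent. Using $(\hat I+\hat v)/\hat I^2$ as the variance factor restores the asymptotic level.

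**Scope.** The proofs use bounded random covariates and the positivity of the functions $\Lambda_k$ that come with the Haar system. We make no claim for smoother wavelets, or for $K^3/n\to\infty$. Each step is an exact minimization over finitely many vertices, and we have not studied its computational cost.

## References

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.*, **2**:63–74.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*, **10**:647–671.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B*, **39**:1–38.

Dionne, L. (1981). Efficient nonparametric estimators of parameters in the general linear hypothesis. *Ann. Statist.*, **9**:457–464.

Evans, L. C. (2010). *Partial Differential Equations*, second edition. American Mathematical Society, Providence.

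Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Hunter, D. R. and Lange, K. (2004). A tutorial on MM algorithms. *Amer. Statist.*, **58**:30–37.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, **43**:1449–1458.

Kwessi, E., Abebe, A., and De Souza, G. Efficient rank regression with wavelet estimated scores.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.*, **18**:76–90.

Naranjo, J. D. and McKean, J. W. (1997). Rank regression with estimated scores. *Statist. Probab. Lett.*, **33**:209–216.

Parzen, E. (1979). Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.*, **74**:105–121.

Reichardt, H. (2017). *Adaptive estimation in linear regression using repeated kernel error density estimation.* MSc thesis, Erasmus University Rotterdam.

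Tu, J., Wu, S., Zhang, Y., and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Vasicek, O. (1976). A test for normality based on sample entropy. *J. Roy. Statist. Soc. Ser. B*, **38**:54–59.

Wolsztynski, E., Thierry, E., and Pronzato, L. (2005). Minimum-entropy estimation in semi-parametric models. *Signal Processing*, **85**:937–949.

Yao, W. and Zhao, Z. (2013). Kernel density-based linear regression estimate. *Comm. Statist. Theory Methods*, **42**:4499–4512.
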